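\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{propo}{Proposition}[section]
\newtheorem{lemma}[propo]{Lemma}
\newtheorem{assumption}[propo]{Assumption}
\newtheorem{thm}[propo]{Theorem}
\newtheorem{coro}[propo]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rev}{\mathrm{rev}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\hS}{\widehat{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\de}{\mathrm{d}}

\title{Multi-Product Pricing from Purchase Data:\\ Optimal Sample Complexity with Nonparametric Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many customers a seller must observe in order to price $n$ substitutable products. Each customer wants at most one product. Her valuations lie in $[0,1]$ and are independent across products, but their distributions are arbitrary and unknown. The seller displays up to $k$ priced products at a time and sees only what is bought. The goal is a price vector whose revenue is within $\eps$ of the best revenue under full knowledge of the distributions. We give a policy, called P4, that achieves this with $\widetilde O(n^2/(k\eps^3))$ customers. We prove that every policy needs this many, up to logarithmic factors, for all $n$, $k$ and small $\eps$. The lower bound loses no logarithmic factor when $n\ge\eps^{-1/2}$. The case $k=1$ proves a conjecture of Teng and Wang on the pricing query complexity of unit-demand pricing. The case $k=n$ shows that ordinary posted prices require $\widetilde\Theta(n/\eps^3)$ customers, a factor of $n$ below the previous upper bound. Without independence, we show that no number of customers polynomial in $n$ and $1/\eps$ is enough.
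\end{abstract}

\section{Introduction}
An online seller with a large catalog rarely finds out what a customer would have paid. On a hotel booking site, for example, a traveler is shown a list of rooms with their prices, and she books one of them or leaves. The site records her choice and nothing about the rooms she passed over. From such records it has to price the whole catalog, and it cannot do so one room at a time, because a discount on one room draws bookings away from the others.

Price experiments in such a market involve a tradeoff. A single displayed product gives a clean measurement, namely whether its value exceeds its price, but says nothing about the rest of the catalog. A long list tests many prices at once, but the products censor one another: an unsold product may have been too expensive, or may only have been the second choice.

We work with the standard unit-demand model~\cite{CHK}, in which the valuations of the $n$ products are independent and have arbitrary distributions on $[0,1]$. Let $T^*(n,k,\eps)$ be the number of customers needed to find prices within $\eps$ of the optimal revenue when at most $k$ products are displayed at a time. Teng and Wang~\cite{TW} proved that $T^*(n,1,\eps)=\widetilde O(n^2/\eps^3)$. They conjectured that this is tight, and asked what can be achieved under other natural forms of feedback. We show that
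\[
T^*(n,k,\eps)=\widetilde\Theta\Big(\frac{n^2}{k\,\eps^3}\Big)\qquad\text{for all }1\le k\le n .
\]
The upper bound is attained by a policy that we call P4, for {\bf P}arallel {\bf P}rice {\bf P}robing {\bf P}olicy.

The result has two consequences. (1) The conjecture is true. (2) Censoring costs only logarithmic factors: one choice among $k$ products is worth as much as $k$ separate single-product experiments.

\subsection{Related Work}
For a single product with an arbitrary valuation distribution, the problem is well understood. The optimal regret over $T$ customers is $\widetilde\Theta(T^{2/3})$~\cite{KL}, and $\widetilde\Theta(\eps^{-3})$ customers are needed to find an $\eps$-optimal price~\cite{PSTW}. For several products, much of the literature assumes a parametric choice model, usually the multinomial logit~\cite{PG,ECR}. Among nonparametric results, \cite{RSUW} learns prices that maximize welfare, rather than revenue, in a polynomial number of rounds. The work~\cite{CLM} considers a trade that takes place only if all $n$ agents accept their prices. It allows correlated valuations and uses $\eps^{-3}(\log(n/\eps))^{O(n)}$ rounds.

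The closest work is that of Teng and Wang~\cite{TW}. When whole valuation vectors are observed, they show that $\widetilde\Theta(n/\eps^2)$ samples are necessary and sufficient, sharpening the pseudo-dimension bounds of~\cite{MR}. For single-product queries they give the upper bound quoted above, by estimating small tail probabilities more accurately than large ones. They also prove an $\Omega(n^2/\eps^3)$ lower bound for the \emph{ex-ante relaxation}, in which the customer buys every product she can afford and only the expected number of sales is constrained. Our results go beyond theirs in two directions:
\begin{enumerate}
\item Our lower bound holds for the unit-demand problem itself, where products compete. This is the statement that they conjecture.
\item Our upper bound gains a factor of $k$ although only the purchased product is observed. They note a gain of a factor $n$ under richer feedback, which reports a separate accept or reject bit for every product.
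\end{enumerate}

Finally, \cite{BMM,CDIZ} estimate independent value distributions from the identities of auction winners. They face a similar censoring problem, and they obtain polynomial sample bounds by undoing the effect of competition. We need such a correction at the optimal rate in both $n$ and $\eps$.

\subsection{Contributions and Challenges}
Our contributions are: 1) a lower bound for every display size, which settles the conjecture of~\cite{TW}; 2) a policy that matches it up to logarithmic factors; 3) a superpolynomial lower bound for correlated valuations, which shows that independence cannot be dropped.

The lower bound is the main challenge. As in~\cite{KL,PSTW,TW}, we hide for each product a slightly better price among about $1/\eps$ candidates. This works only if a very large family of price vectors is nearly optimal before the better prices are planted. In the ex-ante relaxation, equal-revenue distributions provide such a family, because revenue is a sum over products. With a unit-demand customer, the interaction between prices is far larger than $\eps$, and it can force all prices to coincide. We construct a market in which the order of the prices accounts for most of the interaction. One extra product then cancels the linear part of what remains, and the rest is concave up to a negligible error.

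For the upper bound, the obstacle is that the sales a product loses to its competitors depend on the very distributions being estimated. We show that when a displayed group has a small total purchase probability, the error in the estimated loss is a small fraction of the current estimation error. The accuracy can therefore be doubled repeatedly.

\section{Model}\label{sec:model}
A seller has $n$ products, and one customer arrives in each period. The customers' valuation vectors $v\in[0,1]^n$ are drawn independently from an unknown distribution.

A price vector is an element $p\in[0,\infty]^n$, where $p_j=\infty$ means that product $j$ is not displayed. The customer selects the option with the largest surplus $v_j-p_j$. Her options include the no-purchase option $\emptyset$, whose value and price are zero. Ties go to the higher price, and then to a fixed order in which $\emptyset$ comes first.\footnote{This rule gives the largest revenue at every $p$, and the supremum of the revenue does not depend on the rule (Lemma~\ref{lem:discount}). So prices that are $\eps$-optimal when revenue is computed under another rule are $\eps$-optimal under this one.} For a display size $k\in\{1,\dots,n\}$, a period proceeds as follows:
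\begin{enumerate}
\item The seller posts a price vector with at most $k$ finite entries. It may depend on the past and on private randomness.
\item A new customer makes her selection.
\item The seller observes the selected option.
\end{enumerate}
The case $k=1$ is the pricing query model of~\cite{TW}, and $k=n$ is unrestricted posted pricing. Unless stated otherwise, we make the following assumption.

\begin{assumption}\label{ass:ind}
The valuations $v_1,\dots,v_n$ of a customer are independent.
\end{assumption}

The marginal distributions may differ from one another and may have atoms.

\section{Benchmark policy}
Let $\rev(p)$ be the expected payment of a customer who faces $p$. The benchmark knows the distribution and earns $\OPT=\sup_{p\in[0,\infty]^n}\rev(p)$. We call $p$ \emph{$\eps$-optimal} if $\rev(p)\ge\OPT-\eps$. The sample complexity $T^*(n,k,\eps)$ is the smallest $T$ for which some policy, run for $T$ periods, returns an $\eps$-optimal vector with probability at least $2/3$ on every instance satisfying Assumption~\ref{ass:ind}. As in~\cite{TW}, the display size restricts the experiments and not the returned vector.

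Both of our bounds use a formula for the dependence of revenue on a single marginal. Given $p$ and the valuations of the products other than $j$, let $c_{-j}$ be the option that the customer would select if $j$ were absent, and let $M_{-j}\ge0$ be its surplus.

\begin{propo}\label{pro:sens}
Fix $p$ with $p_j<\infty$, and let $g$ be a bounded function of the selected option. Suppose that the survival function of $v_j$ is changed by adding a continuous function $D$. Then $\E g$ changes by
\[
\E\big[(g(j)-g(c_{-j}))\,D(p_j+M_{-j})\big].
\]
\end{propo}
\begin{proof}
Condition on the other valuations. The customer selects $j$ if $v_j$ exceeds $p_j+M_{-j}$, strictly or weakly according to the tie rule, and selects $c_{-j}$ otherwise. Since $D$ is continuous, in both cases the probability of selecting $j$ changes by $D(p_j+M_{-j})$.
\end{proof}

\section{Parallel Price Probing Policy (P4)}
Fix $\eps,\delta\in(0,1/2]$, and set $\eta=\eps/12$ and $L=\ln(n/(\eps\delta))$.

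Whenever the policy tests a price $x_j$, it posts $x_j+\zeta_j$, with a fresh independent $\zeta_j$ that is uniform on $[0,\eta^2]$. The customer then behaves as if she faced $x_j$ and had the \emph{smoothed} valuation $v_j-\zeta_j$. The policy estimates the functions
\[
S_j(x)=\prob(v_j-\zeta_j>x),\qquad x\ge0,
\]
which are $\eta^{-2}$-Lipschitz.

By a \emph{model} we mean a tuple of $n$ continuous nonincreasing functions from $[0,\infty)$ to $[0,1]$ that vanish on $[1,\infty)$. A model specifies independent valuations, with the unassigned mass placed at $-1$. Ties for the best option have probability zero in a model. We call a model $\hS$ \emph{$\xi$-accurate} if
\begin{equation}\label{eq:acc}
|\hS_j(x)-S_j(x)|\le\xi\,\big(S_j(x)+1/n\big)\qquad\text{for all $j$ and all $x\ge0$.}
\end{equation}
Suppose that a group $\cC$ of products is displayed at prices $x$. Let $q_j(\hS)$ be the probability that $j\in\cC$ is selected under the model $\hS$. The probability that $j$ is affordable but loses to a competitor is
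\[
B_j(\hS)=\hS_j(x_j)-q_j(\hS).
\]

The procedure {\sf Probe} estimates $S_j(x_j)$ for all products together. It displays them in groups, and corrects each observed frequency by the estimated loss. Products that sell rarely are moved to larger groups, which are displayed for longer. Below, $c_0=1/14400$ and $C_0$ is a large absolute constant.

\medskip\noindent
\fbox{\begin{minipage}{0.97\textwidth}
{\bf Procedure} {\sf Probe}$(x,\xi,\hS)$. Initially all products are open. For $\phi=1,\frac12,\frac14,\dots$:
\begin{enumerate}
\item Let $m=\min\{k,\,1+\lfloor c_0/\phi\rfloor\}$. Split the open products into at most $\lceil n/m\rceil$ groups of size at most $m$.
\item Test each group at the prices $x$ on $\lceil C_0L/(\xi^2\phi)\rceil$ customers. Let $\widehat q_j$ be the fraction of them who select $j$, and let $z_j$ be $\widehat q_j+B_j(\hS)$ clipped to $[0,1]$.
\item If $z_j\ge\phi/3$ or $\phi<2/n$, close product $j$ and report $z_j$. Stop when no product is open.
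\end{enumerate}
\end{minipage}}
\medskip

The policy runs in episodes, and each episode turns a $\xi$-accurate model into a $\xi/2$-accurate one.

\medskip\noindent
\fbox{\begin{minipage}{0.97\textwidth}
{\bf Policy P4.} Start with $\hS_j\equiv0$ for all $j$. For $\xi=1,\frac12,\frac14,\dots$, as long as $\xi>\eps/16$:
\begin{enumerate}
\item \underline{Exploration.} For each product $j$, run the following bisection. Evaluating a point $x_j$ means obtaining $z_j$ from {\sf Probe} and recording $\ln(z_j+1/n)$. Evaluate both ends of $[0,1]$. Whenever the recorded value drops by more than $\xi/10$ across an interval, split the interval and evaluate its midpoint. The $n$ bisections run side by side, and one call to {\sf Probe} serves one request from each. A finished product uses $x_j=1$.
\item \underline{Learning.} Replace $\hS$ by any model for which $\ln(\hS_j+1/n)$ is within $\xi/90$ of the recorded value at every evaluated point.
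\end{enumerate}
\underline{Pricing.} Let $\widehat x\in[0,1]^n$ maximize the revenue under $\hS$. Return $(1-\eta)\widehat x$.
\end{minipage}}
\medskip

The policy halts with an arbitrary answer if the learning step has no solution, or if it is about to exceed the number of periods stated in Theorem~\ref{thm:upper}. We count customers only, and make no claim about running time.

\section{Sample Complexity Analysis for P4}
\begin{thm}[Upper bound]\label{thm:upper}
Under Assumption~\ref{ass:ind}, P4 uses
\[
O\Big(\frac{n^2}{k\eps^3}\,\log^4\frac{n}{\eps\delta}\Big)
\]
periods and returns an $\eps$-optimal price vector with probability at least $1-\delta$.
\end{thm}

The proof has three ingredients, all proved in the appendix. The first shows that smoothing is harmless. It is the well-known discounting argument attributed to Nisan~\cite{BBHM,CHK}.

\begin{lemma}\label{lem:discount}
Let $v,v'\in(-\infty,1]^n$ satisfy $\|v-v'\|_\infty\le\eta^2$. For every price vector $p$ and any tie rules, the payment of $v'$ at prices $(1-\eta)p$ is at least the payment of $v$ at prices $p$, minus $3\eta$.
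\end{lemma}

The second shows that the error measure~\eqref{eq:acc} controls both the revenue and the losses to competitors.

\begin{lemma}\label{lem:stab}
Let $\hS$ be $\xi$-accurate, with $\xi\le1$.
\begin{enumerate}
\item[(i)] If $\xi\le1/2$, the revenues under $\hS$ and under $S$ differ by at most $4\xi$ at every price vector.
\item[(ii)] If $\phi\ge1/n$ and a displayed group $\cC$ has $S_l(x_l)\le\phi$ for all $l\in\cC$, then
$|B_j(\hS)-B_j(S)|\le18\,\xi\,(|\cC|-1)\,\phi^2$ for all $j\in\cC$.
\end{enumerate}
\end{lemma}

The third shows that {\sf Probe} is much more accurate than the model it starts from.

\begin{propo}\label{pro:probe}
Let $\hS$ be $\xi$-accurate, with $\xi\le1$. Then {\sf Probe}$(x,\xi,\hS)$ uses $O(n^2L^2/(k\xi^2))$ periods, and with probability at least $1-(\eps\delta/n)^{20}$,
\[
|z_j-S_j(x_j)|\le\frac{\xi}{100}\big(S_j(x_j)+1/n\big)\qquad\text{for all }j .
\]
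\end{propo}

Our main theorem shows that P4 cannot be improved by more than logarithmic factors.

\begin{thm}[Lower bound]\label{thm:lower}
There are absolute constants $c,\eps_0>0$ such that for all $1\le k\le n$ and $0<\eps\le\eps_0$,
\[
T^*(n,k,\eps)\ \ge\ \frac{c\,n^2}{k\,\eps^3\Lambda^4},\qquad\text{where }\ \Lambda=1+\max\Big\{0,\ \ln\frac1{n^2\eps}\Big\}.
\]
In particular, $T^*(n,k,\eps)\ge c\,n^2/(k\eps^3)$ whenever $n\ge\eps^{-1/2}$.
\end{thm}

When whole valuation vectors are observed, polynomially many samples suffice even under correlation~\cite{MR}. Purchase data behave differently.

\begin{thm}[Correlated valuations]\label{thm:corr}
Drop Assumption~\ref{ass:ind}, and let $k=n$, $1\le d<n$ and $\eps=4^{-d-1}$. A policy that returns an $\eps$-optimal vector with probability at least $2/3$ on every instance needs at least $\frac23\binom nd-1$ periods. For $d\le\sqrt n$ and large $n$, this is $n^{\Omega(\log(1/\eps))}$.
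\end{thm}

The theorems also bound the regret $\sum_{t\le T}\E[\OPT-\rev(p_t)]$ of a seller who posts $p_t$ in period $t$.

\begin{coro}\label{cor:regret}
Let $k=n$ and $T\ge n$. Under Assumption~\ref{ass:ind}, the minimax regret is $\widetilde O(n^{1/4}T^{3/4})$ and $\widetilde\Omega(n^{1/3}T^{2/3})$. Without the assumption, no bound of the form $\mathrm{poly}(n)\,T^{1-c}$ with a constant $c>0$ is achievable.
\end{coro}
\begin{proof}
For the upper bound, run P4 with $\eps$ of order $(n/T)^{1/4}$ and $\delta$ of order $1/T$, and then post its output. Conversely, if the regret is at most $\eps T/3$, then by Markov's inequality the prices of a uniformly random period are $\eps$-optimal with probability at least $2/3$. Now apply Theorem~\ref{thm:lower}, or Theorem~\ref{thm:corr} with $d=\lfloor\log_2n\rfloor$.
\end{proof}

We do not close the gap between the two regret bounds. We also do not know whether the factor $\Lambda^4$ can be removed when $n$ is much smaller than $\eps^{-1/2}$.

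\subsection{Proof Sketch for Theorem~\ref{thm:lower}}
We start from $n$ identically distributed products and one extra product, which acts as an outside option of random quality. With probability of order $1/n$ each, a product has a high value, a medium value, or a value from a truncated power law. Let $N(z)$ be the fraction of products priced at most $z$.

A customer with high values buys the cheapest such product. A customer with medium values does the same, provided that it beats the outside option. Together they contribute, up to a constant,
\[
\int\big(e^{-bN(z)}-\kappa(z)\,e^{-aN(z)}\big)\,\de z ,
\]
where $a,b$ are constants and we are free to choose $\kappa$ through the distribution of the extra product. By homogeneity, the power-law values contribute a nearly concave function of $N$. We linearize that function, and choose $\kappa$ so that the resulting integrand is concave in $N$ and takes the same value at $N=(i-1)/n$ and $N=i/n$ throughout the $i$-th of $n$ adjacent price intervals. The $i$-th lowest price can then move freely in its interval. A pigeonhole argument gives a large set of such price vectors on which the linearization error is negligible.

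We next plant, for each product, a bump of height about $\eps/n$ and width about $\eps$ in its survival function, at a random location. By concentration of measure, some vector in the large set hits a constant fraction of the bumps. So an $\eps$-optimal seller must also collect a constant fraction of them. Averaged over the location, one display of a product yields Kullback--Leibler divergence of order $\eps\cdot(\eps/n)^2/(1/n)=\eps^3/n$ about its bump. The seller therefore needs about $n^2/\eps^3$ displays, and each period supplies at most $k$.

\newpage
\appendix

\section{Proof of Main Theorems}

\subsection{Proof of Theorem~\ref{thm:upper}}
The initial model is $1$-accurate. Consider an episode that starts with a $\xi$-accurate model, and suppose that all its calls to {\sf Probe} satisfy the conclusion of Proposition~\ref{pro:probe}. Put $f_j=\ln(S_j+1/n)$. This function is nonincreasing and $(n/\eta^2)$-Lipschitz, and its total drop is at most $\ln(n+1)$. Every recorded value is within $\xi/90$ of $f_j$.

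If an interval is split, then $f_j$ drops across it by more than $\xi/10-2\xi/90>\xi/20$. Hence at most $20\ln(n+1)/\xi$ intervals are split at each depth, and no interval of length at most $\xi\eta^2/(20n)$ is split. The episode therefore makes $O(L^2/\xi)$ calls and lasts $O(n^2L^4/(k\xi^3))$ periods.

The learning step has a solution, namely $S$. Let $\hS$ be any solution. On an interval that was not split, $f_j$ and $\ln(\hS_j+1/n)$ are both nonincreasing and are within $\xi/90$ of the recorded values at the two ends. So they take values in a common range of length at most $\xi/10+2\xi/90<\xi/8$. Since $e^{\xi/8}-1\le\xi/2$, the new model is $\xi/2$-accurate.

Summing over the episodes gives the stated number of periods. As long as no call has failed, the total number of calls obeys the bound above, and it is less than $(n/(\eps\delta))^{19}$. So all calls succeed with probability at least $1-\delta$. In that case the final model is $\eps/16$-accurate.

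Write $\rev_S$ and $\OPT_S$ for the revenue and its supremum under the smoothed valuations. By Lemma~\ref{lem:stab}(i), $\rev_S(\widehat x)\ge\OPT_S-\eps/2$. Applying Lemma~\ref{lem:discount} once in each direction gives
\[
\rev\big((1-\eta)\widehat x\big)\ge\rev_S(\widehat x)-3\eta\ge\OPT_S-\frac\eps2-3\eta\ge\OPT-\frac\eps2-6\eta=\OPT-\eps . \eqno\qed
\]

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lowerproof}
We construct instances with $n+1$ products, which affects only the constants in the theorem. Throughout, $\eps$ is smaller than a suitable absolute constant.

\paragraph{An auxiliary market.}
Fix an integer $\alpha\ge2$, and let $\omega=1/(4\alpha)$ and $W=[1,1+\omega]$. Cut $W$ into consecutive intervals $W_1,\dots,W_n$ of equal length, and let $\cB=W_1\times\dots\times W_n$. Set
\[
a=\frac1{200},\qquad b=\frac a{20},\qquad \mu=\frac b{100},\qquad \bar a=a+b+\mu<1.06\,a .
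\]
For $v\ge1$, define
\[
G(v)=\frac\mu\alpha\big(v^{-\alpha}-2^{-\alpha}\big)_+,\qquad h(v)=-G'(v)=\mu v^{-\alpha-1}\ind\{v<2\}.
\]
Let $V_1,\dots,V_n$ be independent copies of the following variable. With probability $1-e^{-b/n}$ it equals $5$. Otherwise, with probability $1-e^{-a/n}$ it equals $4$. Otherwise, it has distribution function $e^{-G(v)/n}$ for $v\ge1$, with the mass $e^{-G(1)/n}$ placed at $-\infty$. We call $j$ \emph{active} if $V_j>-\infty$. This has probability at most $\bar a/n$.

Let $Y$ be independent of the $V_j$. We call $Y$ \emph{admissible} if $\prob(Y=0)=1/8$ and $\prob(3-\omega\le Y\le3)=7/8$. In the auxiliary market the prices are $x\in(-\infty,\infty]^n$. The customer compares the surpluses $V_j-x_j$ with an outside option of value $Y$ and price zero, and ties go to the higher price. Let $R(x)$ be her expected payment. It is a symmetric function of $x$.

The next proposition, proved in Appendix~\ref{app:flat}, is the core of the argument.

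\begin{propo}\label{pro:flat}
For all $n\ge1$ and $\alpha\ge2$ there are an admissible $Y$ and a set $\cY\subseteq\cB$ with $\mathrm{vol}(\cY)\ge2^{-\alpha^2}\mathrm{vol}(\cB)$ such that
\[
R(y)\ge\sup_xR(x)-\frac{4^{-\alpha}}{n^2}\qquad\text{for all }y\in\cY .
\]
\end{propo}

We apply it with $\alpha=2+\lceil\max\{0,\log_2(1/(n^2\eps))\}\rceil$. Then $4^{-\alpha}/n^2\le\eps$ and $\alpha=O(\Lambda)$. We first assume that $n\ge C_1\alpha^2$ for a large absolute constant $C_1$, and treat smaller $n$ at the end.

\paragraph{The base instance.}
We use valuations in $[0,50]$ and accuracy $50\eps$. Dividing all valuations and prices by $50$ returns to the model of Section~\ref{sec:model}. Product $0$ has value $45+Y$. Product $j\ge1$ has value $45+V_j$ if it is active, and $0$ otherwise. Denote the revenue by $\rev_0$ and its supremum by $\OPT_0$.

If $p_0\le45$, then product $0$ always has nonnegative surplus and plays the part of the outside option. Hence
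\[
\rev_0(p)=p_0+R(p_1-p_0,\dots,p_n-p_0).
\]
If $p_0>45$, then nothing is paid when $Y=0$ and no product is active. This event has probability at least $(1-\bar a)/8\ge1/9$, so $\rev_0(p)\le\frac89\cdot50<45$. It follows that $\OPT_0=45+\sup R$, and that
\begin{equation}\label{eq:base}
\rev_0(45,\,45+y_1,\dots,45+y_n)\ge\OPT_0-\eps
\end{equation}
whenever $y$ is a permutation of an element of $\cY$.

\paragraph{The perturbed instances.}
Let $\gamma=10^4\eps$ and $w=8\gamma/\mu$. The ratio $w/\omega=O(\alpha\eps)$ is as small as we wish when $\eps$ is small. Draw $\theta_1,\dots,\theta_n$ independently and uniformly from $W$. If $\theta_j\ge1+w$, add the tent function
\[
D_j(v)=\frac\gamma n\Big(1-\frac{|v-\theta_j|}{w}\Big)_+
\]
to the survival function of $V_j$. Otherwise put $D_j=0$.

The tent is supported in $[1,1+2\omega]$ and has slope $\mu/(8n)$ in absolute value. On that interval $v^{-\alpha-1}\ge e^{-3/4}$, so $V_j$ has density at least $\mu/(4n)$. The result is therefore a valid distribution, and the probability of being active is unchanged. Denote the new revenue by $\rev_\theta$ and its supremum by $\OPT_\theta$.

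Add the tents one at a time. By Proposition~\ref{pro:sens},
\begin{equation}\label{eq:hybrid}
\rev_\theta(p)-\rev_0(p)=\sum_{j=1}^n\E\big[(p_j-p_{c_{-j}})\,D_j(\Theta_j)\big],\qquad\Theta_j=p_j+M_{-j}-45 .
\end{equation}
The $j$-th expectation is taken with the first $j-1$ tents in place, and it is zero if $p_j=\infty$. For fixed $p$, the law of $\Theta_j$ in this expectation does not depend on $\theta_j$.

\paragraph{The benchmark gains a constant multiple of $\gamma$.}
Call $W_i$ \emph{occupied} if it contains some $\theta_j$, and call the smallest such $j$ its \emph{owner}. Let $y_i=\theta_j$ if $j$ owns $W_i$, and draw $y_i$ uniformly from $W_i$ if $W_i$ is not occupied. Then $y$ is uniform on $\cB$. With probability at least $0.9$, the following three events hold together.
\begin{itemize}
\item At least $n/2$ intervals are occupied. The expected number is at least $(1-1/e)n$, and the bounded differences inequality~\cite{McD} applies.
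\item At most $n/20$ of the $\theta_j$ are below $1+w$. This follows from Markov's inequality.
\item Some $y'\in\cY$ differs from $y$ in at most $n/10$ coordinates. Indeed, the bounded differences inequality for the Hamming distance to $\cY$ gives
$\prob(y\in\cY)\,\prob(\mathrm{dist}(y,\cY)\ge r)\le e^{-r^2/n}$. So this event fails with probability at most $2^{\alpha^2}e^{-n/100}$, which is small because $n\ge C_1\alpha^2$.
\end{itemize}

On these events, set $p_0=45$, give the price $45+y'_i$ to the owner of $W_i$, and distribute the remaining prices $45+y'_i$ among the remaining products. At least $0.35n$ products then have $p_j=45+\theta_j$ and $D_j(\theta_j)=\gamma/n$.

Consider the $j$-th term of~\eqref{eq:hybrid}. If no other product among $1,\dots,n$ is active, then $p_j-p_{c_{-j}}\ge1$ and $\Theta_j=p_j-45+Y$. This happens together with $Y=0$ with probability at least $1/9$. Another product is active with probability at most $\bar a$, and then $p_j-p_{c_{-j}}\ge-1$. Using~\eqref{eq:base}, we conclude that with probability at least $0.9$,
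\begin{equation}\label{eq:gain}
\OPT_\theta\ge\OPT_0-\eps+\gamma\Big(\frac{0.35}{9}-\bar a\Big)\ge\OPT_0-\eps+\frac\gamma{30}.
\end{equation}

\paragraph{A successful policy must find the tents.}
Let $\widehat p$ be the output of a policy that runs for $T$ periods and is $50\eps$-optimal with probability at least $2/3$. Let $\pi_j\in[0,1]$ be the probability that $|\Theta_j-\theta_j|<w$ in the $j$-th term of~\eqref{eq:hybrid}, evaluated at $p=\widehat p$. It is a function of $\widehat p$ and $\theta$. Since $|p_j-p_{c_{-j}}|\le50$ whenever $D_j(\Theta_j)\ne0$,
\[
\rev_\theta(\widehat p)\le\OPT_0+\frac{50\gamma}{n}\sum_j\pi_j .
\]
With probability more than $1/2$, the policy succeeds and~\eqref{eq:gain} holds. In that case $\rev_\theta(\widehat p)\ge\OPT_0+\gamma/30-51\eps\ge\OPT_0+\gamma/50$. Therefore
\begin{equation}\label{eq:must}
\frac1n\sum_j\E\,\pi_j\ge\frac1{5000}.
\end{equation}

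\paragraph{Finding the tents takes many displays.}
Let $\rho_0=1/20000$ and $J=kT/(\rho_0n)$, and let $Q_j$ be the number of periods in which $j$ is displayed. Since $\sum_jQ_j\le kT$, at most $\rho_0n$ products have $Q_j>J$. It remains to bound $\E[\pi_j\ind\{Q_j\le J\}]$.

Fix $j$, the locations $\theta_l$ for $l\ne j$, and the policy's random seed. Stop the interaction just before product $j$ would be displayed more than $J$ times. Let $P_{\theta_j}$ be the law of the stopped transcript, and let $P_0$ be its law when the $j$-th tent is removed. The variable $\pi_j\ind\{Q_j\le J\}$ is a function of the stopped transcript and $\theta_j$. Since $P_0$ does not depend on $\theta_j$, the expectation of this variable under $P_0$, averaged over $\theta_j$, is at most $2w/\omega$.

Consider a period in which $j$ is displayed. Given the past and the customer's other valuations, her choice is determined by one bit, namely whether $V_j$ exceeds a threshold. The law of this bit is affected by the tent only if the threshold lies in the tent's support, and hence within $w$ of $\theta_j$. In that case the two success probabilities lie in $[a/(2n),1/2]$ and differ by at most $\gamma/n$. Bernoulli laws with parameters $q,q'$ have divergence at most $(q-q')^2/(q'(1-q'))$, so the divergence of the bit is at most $4\gamma^2/(an)$.

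Under $P_0$ the thresholds do not depend on $\theta_j$, and each is within $w$ of $\theta_j$ with probability at most $2w/\omega$. The chain rule and the data processing inequality give
\[
\E_{\theta_j}\mathrm{KL}(P_0\,\|\,P_{\theta_j})\le J\cdot\frac{2w}{\omega}\cdot\frac{4\gamma^2}{an}\le C_2\,\frac{\alpha\,\eps^3\,kT}{n^2}
\]
for an absolute constant $C_2$. By Pinsker's and Jensen's inequalities,
\[
\frac1n\sum_j\E\,\pi_j\le\rho_0+\frac{2w}\omega+\sqrt{C_2\,\alpha\,\eps^3kT/n^2}\,.
\]
For small $\eps$ we have $2w/\omega\le\rho_0$. Comparing with~\eqref{eq:must} yields $T\ge c\,n^2/(k\alpha\eps^3)$.

\paragraph{The case $n<C_1\alpha^2$.}
Here $n^2/(k\alpha^4)\le C_1^2$, so it is enough to show that $T\ge c/\eps^3$. This is the single-product bound of~\cite{PSTW}, and we recall the argument. Let one product have survival function $1/(4v)$ on $[1/4,1)$, with the remaining mass at $1$, and let all others be worthless. No price earns more than $1/4$. Add a tent of height $10\eps$ and half-width $40\eps$ at a uniformly random point of $[1/2,3/4]$. The optimal revenue becomes at least $1/4+5\eps$, so an $\eps$-optimal price must lie under the tent. Without the tent, the output lands there with probability $O(\eps)$. Each period contributes divergence $O(\eps^3)$ on average over the location, and Pinsker's inequality gives $T\ge c/\eps^3$. \qed

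\subsection{Proof of Theorem~\ref{thm:corr}}
We hide a parity constraint, as is done in lower bounds for statistical query learning~\cite{Kea,Fel}. Define $\lambda\le1/2$ by $\lambda/(1-\lambda)=2^{1-d}$, and let $I$ be a uniformly random set of $d$ products. With probability $1-\lambda$, a customer values each product independently at $1/2$ with probability $3/4$, and at $0$ otherwise. With probability $\lambda$, her valuation is uniform among the vectors $v\in\{0,1\}^n$ for which $\sum_{j\in I}v_j$ is even. Every customer buys the cheapest product that she values, if she can afford it.

Given $p$, let $\cC=\{j:p_j\le1/2\}$. Changing the prices to $1/2$ on $\cC$ and to $1$ elsewhere does not lower any payment. With $y=2^{-|\cC|}$, the resulting revenue is
\[
\frac{1-\lambda}{2}(1-y^2)+\lambda\Big(\frac12+\frac y2\big(1+\ind\{I\subseteq\cC\}\big)-2^{1-n}\Big).
\]
Put $r=2^dy$. Up to an additive constant, this equals $(1-\lambda)4^{-d}$ times
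\[
r\big(1+\ind\{I\subseteq\cC\}\big)-r^2/2 .
\]
The last expression equals $3/2$ if $\cC=I$. It is at most $7/8$ if $\cC\supsetneq I$, and at most $1/2$ otherwise. Since $\frac58(1-\lambda)4^{-d}>\eps$, every $\eps$-optimal vector has $\cC=I$.

Compare this with the null instance in which the parity constraint is removed. In a given period, order the products by price, using the fixed order among equal prices, and let $s$ be the last position held by an element of $I$. Couple the two instances so that the valuations agree outside position $s$. The choices differ only if the first $s-1$ valuations are zero and the valuations at position $s$ differ, which has probability at most $2^{-s}$. For every price vector,
\[
\E_I\,2^{-s}=\binom nd^{-1}\sum_{s=d}^n\binom{s-1}{d-1}2^{-s}\le\binom nd^{-1},
\]
because the summands are negative binomial probabilities.

The run on the null instance is independent of $I$. So the two coupled runs differ with probability at most $T/\binom nd$, and the null run identifies $I$ with probability at most $1/\binom nd$. Hence $2/3\le(T+1)/\binom nd$. \qed

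\section{Proof of Lemma~\ref{lem:discount}}
Let $v$ select option $i$ at $p$, and let $v'$ select option $l$ at $(1-\eta)p$. Either option may be $\emptyset$. Adding the inequalities
\[
v_i-p_i\ge v_l-p_l\qquad\text{and}\qquad v'_l-(1-\eta)p_l\ge v'_i-(1-\eta)p_i
\]
gives $\eta(p_i-p_l)\le2\eta^2$. Since $p_i\le1$, we obtain $(1-\eta)p_l\ge(1-\eta)(p_i-2\eta)\ge p_i-3\eta$. \qed

\section{Proof of Lemma~\ref{lem:stab}}
Let $D_l=\hS_l-S_l$, and consider the models $S^r=S+rD$ for $r\in[0,1]$. Expectations are multilinear in the marginals. So by Proposition~\ref{pro:sens}, at prices $x$,
\begin{equation}\label{eq:deriv}
\frac{\de}{\de r}\,\E_rg=\sum_l\E_r\big[(g(l)-g(c_{-l}))\,D_l(x_l+M_{-l})\big],
\end{equation}
where $\E_r$ refers to $S^r$ and the sum is over the displayed products.

(i) Since $\xi\le1/2$, we have $S^r_l+1/n\ge(S_l+1/n)/2$, and hence $|D_l|\le2\xi(S^r_l+1/n)$. Products priced above $1$ are never selected and may be removed, so we can take $g\in[0,1]$ to be the payment. Moreover, $\E_rS^r_l(x_l+M_{-l})=q_l(S^r)$. The derivative~\eqref{eq:deriv} is therefore at most $2\xi\sum_l(q_l(S^r)+1/n)\le4\xi$ in absolute value.

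(ii) For $l\in\cC$ and $y\ge x_l$ we have $|D_l(y)|\le2\xi\phi$ and $S^r_l(y)\le3\phi$. Taking $g$ to be the indicator of $j$ in~\eqref{eq:deriv} gives
\[
\frac{\de}{\de r}B_j(S^r)=\E_r\big[D_j(x_j)-D_j(x_j+M_{-j})\big]+\sum_{l\in\cC\setminus\{j\}}\E_r\big[\ind\{c_{-l}=j\}\,D_l(x_l+M_{-l})\big].
\]
The first integrand is at most $4\xi\phi$ in absolute value. It vanishes unless $M_{-j}>0$, which has probability at most $3\phi(|\cC|-1)$. Each term of the sum is at most $3\phi\cdot2\xi\phi$ in absolute value. The total is at most $18\xi(|\cC|-1)\phi^2$. \qed

\section{Proof of Proposition~\ref{pro:probe}}
Every level $\phi$ that is reached satisfies $\phi\ge1/n$. We show by induction that all products open at level $\phi$ have $S_j(x_j)\le\phi$. This is trivial for $\phi=1$.

Assume that it holds at level $\phi$. Then $q_j(S)\le\phi$, and Bernstein's inequality gives $|\widehat q_j-q_j(S)|\le\xi\phi/800$, except with probability $2e^{-cC_0L}$ for an absolute $c>0$. Each group satisfies $(|\cC|-1)\phi\le c_0$, so Lemma~\ref{lem:stab}(ii) gives $|B_j(\hS)-B_j(S)|\le\xi\phi/800$. Since $S_j(x_j)=q_j(S)+B_j(S)$,
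\[
|z_j-S_j(x_j)|\le\xi\phi/400 .
\]
If $j$ stays open, then $S_j(x_j)\le\phi/3+\phi/400\le\phi/2$, which continues the induction. If $j$ is closed, then either $S_j(x_j)\ge\phi/4$ or $1/n>\phi/2$. In both cases $\xi\phi/400\le(\xi/100)(S_j(x_j)+1/n)$. For large $C_0$, a union bound over products and levels gives the stated probability.

Finally, $m\ge\min\{k,c_0/\phi\}$, so there are $O(n/k+n\phi)$ groups at level $\phi$. That level takes
\[
O\Big(\Big(\frac nk+n\phi\Big)\frac{L}{\xi^2\phi}\Big)=O\Big(\frac{n^2L}{k\xi^2}\Big)
\]
periods, and there are $O(L)$ levels. \qed

\section{Proof of Proposition~\ref{pro:flat}}\label{app:flat}
We use the notation of Appendix~\ref{sec:lowerproof}, and put $\tau=\mu2^{-\alpha}$. For $x\in W^n$, define
\[
N_x(z)=\frac1n\,\#\{j:x_j\le z\},\qquad A_x(u)=\frac1n\sum_jG(x_j+u)\quad(0\le u\le1).
\]
Then $0\le A_x\le\mu/\alpha$. Writing $G(x_j+u)=G(1+\omega+u)+\int_{x_j}^{1+\omega}h(z+u)\,\de z$ gives
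\begin{equation}\label{eq:AN}
A_x(u)=G(1+\omega+u)+\int_Wh(z+u)\,N_x(z)\,\de z .
\end{equation}
If $y\in\cB$, then
\begin{equation}\label{eq:box}
N_y(z)\in\Big\{\frac{i-1}n,\frac in\Big\}\qquad\text{for $z$ in the interior of $W_i$.}
\end{equation}

\subsection{Prices outside the window do not help}
\begin{lemma}\label{lem:window}
For every admissible $Y$, $\sup_xR(x)=\sup_{x\in W^n}R(x)$.
\end{lemma}
\begin{proof}
First raise every price below $1$ to $1$. No customer pays less afterwards, as we now check. A customer who paid at most $0$ now pays at least $0$. A customer who paid at least $1$ keeps her choice. A customer who bought $j$ at a price in $(0,1)$ has $V_j\ge Y$. If $Y=0$, then $V_j\ge1$. If $Y>0$, then $Y>2$ and so $V_j\ge4$. In both cases $V_j-1\ge Y$, so she still buys a product and pays at least $1$.

Now suppose that all prices are at least $1$ and that $x_j>1+\omega$. Let $P\in[0,5]$ be the payment when $j$ is absent. Then
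\[
R(x)=\E P+\E\big[(x_j-P)\ind\{j\text{ is selected}\}\big].
\]
If $V_j=4$, then $j$ can be selected only when $Y=0$. Also $x_j\le V_j$ whenever $j$ is selected. So the last term is at most $(5b+4a/8+2\mu)/n<0.76\,a/n$.

If instead $x_j=1$, the integrand equals $1$ when $V_j\ge4$ and no other product is active. It is negative only when $j$ and another product are both active, and it is always at least $-4$. So the last term is at least
\[
\frac{a(1-a)(1-\bar a)-4\bar a^2}{n}>0.9\,\frac an .
\]
Replacing $x_j$ by $1$ therefore increases $R$. We repeat this until all prices lie in $W$.
\end{proof}

\subsection{The set $\cY$}
\begin{lemma}\label{lem:pigeon}
There is a set $\cY\subseteq\cB$ with $\mathrm{vol}(\cY)\ge2^{-\alpha^2}\mathrm{vol}(\cB)$ such that $|A_y(u)-A_{y'}(u)|\le\tau/(\alpha n)$ for all $y,y'\in\cY$ and $u\in[0,1]$.
\end{lemma}
\begin{proof}
For integers $r\ge0$, let
\[
m_r(y)=\frac n\omega\int_W\Big(\frac{z-1}\omega\Big)^rN_y(z)\,\de z .
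\]
By~\eqref{eq:box}, each $m_r$ ranges over an interval of length at most $1$ on $\cB$. For $r=0,\dots,\alpha-1$, cut that interval into $2^\alpha$ equal parts. This partitions $\cB$ into at most $2^{\alpha^2}$ cells. Let $\cY$ be a cell of largest volume, and let $y,y'\in\cY$.

Suppose that $u<1-\omega$. The binomial series for $(1+u+(z-1))^{-\alpha-1}$ gives
\[
h(z+u)=\mu\sum_{r\ge0}c_r(u)\Big(\frac{z-1}\omega\Big)^r,\qquad|c_r(u)|\le\binom{\alpha+r}r\omega^r\le\big((\alpha+1)\omega\big)^r\le2^{-r}.
\]
By~\eqref{eq:AN},
\[
|A_y(u)-A_{y'}(u)|\le\frac{\mu\omega}n\Big(\sum_{r<\alpha}2^{-r}2^{-\alpha}+\sum_{r\ge\alpha}2^{-r}\Big)\le\frac{4\omega\tau}n=\frac\tau{\alpha n}.
\]
If $u\ge1-\omega$, then $h(z+u)\le\mu(2-\omega)^{-\alpha-1}\le\tau$ on $W$. In this case \eqref{eq:AN} and~\eqref{eq:box} bound the difference by $\omega\tau/n$.
\end{proof}

Fix any $y^*\in\cY$, and write $N^*=N_{y^*}$ and $A^*=A_{y^*}$. Neither $\cY$ nor $y^*$ depends on the law of $Y$, which we choose next.

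\subsection{A formula for the revenue}
Given a measurable function $\kappa:W\to[1/25,1/10]$, let $\rho(z)=1-e^b\int_1^z\kappa$. On $W$, the ratio $\rho(z)/z$ decreases continuously from $1$ and stays above $1/8$. So there is an admissible $Y$, with an atom at $3-\omega$, such that
\[
\prob(Y\le4-z)=\rho(z)/z\qquad\text{for }z\in W .
\]

\begin{lemma}\label{lem:formula}
Let $\beta=e^{-a-b}/8$ and $\psi(A,N)=e^{-A}(1+\alpha A+\tau N)$. For this $Y$ and all $x\in W^n$,
\[
R(x)=\mathrm{const}+\int_W\Big(e^{-bN_x(z)}-\kappa(z)e^{-aN_x(z)}\Big)\de z+\beta\int_0^1\psi\big(A_x(u),N_x(2-u)\big)\,\de u ,
\]
where the constant does not depend on $x$.
\end{lemma}
\begin{proof}
At prices in $W$, a product of value $5$ beats the outside option and all products of smaller value. A product of value $4$ beats all products with values in $[1,2]$, and the latter can be selected only if $Y=0$. We split the revenue accordingly.

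If some product has value $5$, the customer buys the cheapest such product. With probability $e^{-bN_x(z)}-e^{-b}$, such a product exists and the cheapest one costs more than $z$. This case contributes $\mathrm{const}+\int_We^{-bN_x(z)}\de z$.

With probability $e^{-b}$, no product has value $5$. If the cheapest product of value $4$ then costs $z$, the expected payment is $z\,\prob(Y\le4-z)=\rho(z)$. This case contributes
\[
e^{-b}\Big(\rho(1)(1-e^{-a})+\int_W\rho'(z)\big(e^{-aN_x(z)}-e^{-a}\big)\de z\Big)=\mathrm{const}-\int_W\kappa(z)e^{-aN_x(z)}\de z .
\]

With probability $\beta$, no product has value $4$ or $5$, and $Y=0$. Conditionally on this event, product $j$ wins with surplus $u\in[0,1]$ with density $\frac1nh(x_j+u)e^{-A_x(u)}$. The identity $v\,h(v)=\alpha G(v)+\tau\ind\{v<2\}$ gives, for almost every $u$,
\[
\frac1n\sum_jx_j\,h(x_j+u)=\alpha A_x(u)+\tau N_x(2-u)+uA_x'(u).
\]
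Since $A_x(1)=0$, integration by parts gives $\int_0^1uA_x'e^{-A_x}\de u=-1+\int_0^1e^{-A_x}\de u$. So the conditional expected payment is $-1+\int_0^1\psi(A_x(u),N_x(2-u))\,\de u$.
\end{proof}

\subsection{Choice of the outside option}
For $0\le A\le\mu/\alpha$ and $0\le N\le1$, the derivatives of $\psi$ satisfy
\begin{gather*}
|\psi_A|=e^{-A}\,|\alpha-1-\alpha A-\tau N|\le\alpha,\qquad \psi_N=\tau e^{-A},\\
\psi_{AA}=-e^{-A}(2\alpha-1-\alpha A-\tau N)\in[-2\alpha,-\alpha],\qquad|\psi_{AN}|\le\tau,\qquad\psi_{NN}=0 .
\end{gather*}
Fix $x\in W^n$, and put $\Delta A=A_x-A^*$ and $\Delta N=N_x-N^*$. The function $\Delta N$ vanishes outside $W$. Expand $\psi$ to first order around $(A^*(u),N^*(2-u))$, and let $E(u)$ be the remainder. By Taylor's theorem,
\begin{align}
E(u)&\le-\frac\alpha2\Delta A(u)^2+\tau\,|\Delta A(u)\,\Delta N(2-u)|\le\frac{\tau^2}{4}\,\Delta N(2-u)^2,\label{eq:Eup}\\
E(u)&\ge-\alpha\,\Delta A(u)^2-\tau\,|\Delta A(u)\,\Delta N(2-u)| .\label{eq:Elow}
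\end{align}
By~\eqref{eq:AN}, the first-order terms contribute $\int_W\ell(z)\Delta N(z)\,\de z$ to $R(x)-R(y^*)$, where
\[
\ell(z)=\beta\Big(\int_0^1\psi_A\big(A^*(u),N^*(2-u)\big)\,h(z+u)\,\de u+\tau e^{-A^*(2-z)}\Big).
\]
We have $|\ell(z)|\le\beta(\alpha G(1)+\tau)\le\mu$, and $\ell$ depends on neither $x$ nor $\kappa$. With
\[
H_z(N)=e^{-bN}-\kappa(z)e^{-aN}+\ell(z)N ,
\]
Lemma~\ref{lem:formula} becomes
\begin{equation}\label{eq:master}
R(x)-R(y^*)=\int_W\Big(H_z(N_x(z))-H_z(N^*(z))\Big)\de z+\beta\int_0^1E(u)\,\de u .
\end{equation}

For $z\in W_i$, we define $\kappa(z)$ by the linear equation
\[
H_z\Big(\frac{i-1}n\Big)=H_z\Big(\frac in\Big).
\]
By Cauchy's mean value theorem, $\kappa(z)=(be^{-b\nu}-\ell(z))/(ae^{-a\nu})$ for some $\nu\in[0,1]$. Since $b/a=1/20$ and $|\ell|\le b/100$, this lies in $[1/25,1/10]$, as required. On $[0,1]$ we then have
\[
H_z''(N)=b^2e^{-bN}-\kappa(z)a^2e^{-aN}\le a^2\Big(\frac1{400}-\frac{0.99}{25}\Big)\le-\frac{a^2}{30}.
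\]

\paragraph{No price vector is much better than $y^*$.}
For $z\in W_i$, let $d(z)$ be the distance from $N_x(z)$ to $\{(i-1)/n,\,i/n\}$. Since $N_x(z)$ is a multiple of $1/n$, it never lies strictly between these two points. Strong concavity and~\eqref{eq:box} give, for almost every $z$,
\[
H_z(N_x(z))-H_z(N^*(z))\le-\frac{a^2}{60}\,d(z)^2,\qquad\Delta N(z)^2\le2d(z)^2+\frac2{n^2}.
\]
Substitute these bounds and~\eqref{eq:Eup} into~\eqref{eq:master}. Since $\tau^2\le a^2/60$,
\[
R(x)-R(y^*)\le\int_W\Big(\Big(\tau^2-\frac{a^2}{60}\Big)d(z)^2+\frac{\tau^2}{n^2}\Big)\de z\le\frac{\tau^2}{n^2}.
\]
By Lemma~\ref{lem:window}, $\sup R\le R(y^*)+\tau^2/n^2$.

\paragraph{Every $y\in\cY$ is nearly as good as $y^*$.}
Take $x=y\in\cY$. By~\eqref{eq:box} and the choice of $\kappa$, the first integral in~\eqref{eq:master} vanishes. Also $|\Delta N|\le1/n$ almost everywhere, and $|\Delta A|\le\tau/(\alpha n)$ by Lemma~\ref{lem:pigeon}. So~\eqref{eq:Elow} gives
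\[
R(y)\ge R(y^*)-\frac{2\tau^2}{\alpha n^2}\ge\sup R-\frac{2\tau^2}{n^2}\ge\sup R-\frac{4^{-\alpha}}{n^2},
\]
which proves Proposition~\ref{pro:flat}. \qed

\end{document}
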